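\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newcommand{\ex}{\mathsf E}
\newcommand{\ts}{{\mathtt T}}
\newcommand{\cE}{\mathcal E}
\newcommand{\Reg}{\mathrm{D\text{-}Reg}(T)}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Learning and Earning without Concavity in Price:\\ Power-Law Forgetting and Exact Regret Exponents\\ under Nonstationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard demand models make revenue concave in quantities rather than in prices. A seller who observes only revenue does not know the change of variables between the two, and in a changing market gradient ascent can then lose a constant amount per period. We measure this difficulty by an angle $\vartheta\in[0,\pi/2)$, the twist, which vanishes for concave revenue. We propose taking each gradient step from a power-law weighted average of past prices. With exact gradients and path variation $V_T$, the dynamic regret over $T$ periods is $\tilde O(T^{1/2+\vartheta/\pi}V_T^{1/2-\vartheta/\pi})$, whatever the number of products. A lower bound shows that no dimension-free guarantee has a better exponent. We also determine the exact dimension-free exponent under the bias--variance conditions that model one-point gradient estimates. Finally, with one more derivative, a two-layer method removes the twist from the exponent at a cost polynomial in the dimension. It attains the optimal rate $\tilde O(\sqrt{TV_T})$ with exact gradients and $\tilde O(T^{2/3}V_T^{1/3})$ with one revenue observation per period.
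\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that sells many products must often revise its prices while costs, tastes and market size are changing, and it sees the outcome of only one price vector at a time. Gradient methods suit this task because they need no demand model and scale well with the number of products $d$. \citet{Yang2026} analyze them under a weak restriction on change: the optimal price travels a total distance of at most $V_T$, and the revenue functions are otherwise free to vary. For known $V_T$, their restarted mirror ascent has regret of order $T^{3/4}V_T^{1/4}$. They list minimax lower bounds as an open problem.

That analysis needs revenue to be concave in price. Logit and exponential demand violate this requirement. The usual assumption in revenue management is instead that revenue is concave in the demand rates \citep{Gallego1997,Li2011}. In a stationary market the difference is manageable, since the revenue function itself measures progress. In a changing market no such function is available. \citet{Miao2024} remark that adversarial bandit analyses appear not to extend to revenues that are nonconcave in price. \citet{Barakat2026} exhibit losses, all convex after one smooth change of variables, on which online gradient descent has linear regret.

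We ask what gradient methods can achieve when the concavity is hidden in this way. Moving demand straight toward its optimum moves prices along an unknown vector field. For concave revenue the corresponding field is a gradient, while in general it also rotates. We measure the rotation by an angle $\vartheta$, the \emph{twist}. Every strongly monotone Lipschitz field has twist below $\pi/2$. Our results are as follows.

First, we give a method that tolerates any twist below $\pi/2$. It is projected gradient ascent with one change: the step starts from an average of past iterates, with weights that decay as a power of their age. Its guarantees are dimension-free (Theorem~\ref{thm:free}).

Second, the exponents of this method are optimal among dimension-free guarantees, for every $\vartheta$ (Theorem~\ref{thm:lower}). With exact gradients the exponent of $T$ is $1/2+\vartheta/\pi$. With the gradient estimates of \citet{Yang2026}, which have bias $\delta^p$ and variance $\delta^{-q}$ at perturbation size $\delta$, the regret is $T^{1-\beta(\vartheta)}V_T^{\beta(\vartheta)}$, where
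\begin{equation}\label{eq:beta}
\frac1{\beta(\vartheta)}=1+\frac qp+\frac{\pi}{\pi-2\vartheta}.
\end{equation}
The case $\vartheta=0$ gives the minimax rate of their concave bias--variance model.

Third, if the field has a Lipschitz Jacobian, the seller can learn to cancel the rotation locally. A two-layer method then attains the concave rates for every $\vartheta<\pi/2$, with a factor polynomial in $d$ (Theorem~\ref{thm:poly}). Table~\ref{tab} collects the rates.

\begin{table}[ht]\centering\small
\begin{tabular}{llcc}\toprule
Result & Revenue & Exact gradients & Estimates with $p=q=2$\\\midrule
\citet{Yang2026} & concave & -- & $T^{3/4}V_T^{1/4}$\\
Theorems~\ref{thm:free} and~\ref{thm:lower} & twist $\vartheta$ & $T^{\frac12+\frac\vartheta\pi}V_T^{\frac12-\frac\vartheta\pi}$ & $T\,(V_T/T)^{\frac{\pi-2\vartheta}{3\pi-4\vartheta}}$\\
Theorem~\ref{thm:poly} & smooth twist $\vartheta$ & $\mathrm{poly}(d)\sqrt{TV_T}$ & $\mathrm{poly}(d)\,T^{2/3}V_T^{1/3}$\\\bottomrule
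\end{tabular}
\caption{Dynamic regret for known $V_T$, omitting logarithms and the constants of the gradient estimator (which are polynomial in $d$ for spherical smoothing).}\label{tab}
\end{table}

\textbf{Organization}: Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:free} and~\ref{sec:poly} develop the two methods. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:conc} concludes. All proofs are in the E-Companion.

\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\infty=\sup_x\|v(x)\|$. The Jacobian of a map $v$ is $v'$, and $\Pi_\Theta$ is Euclidean projection onto $\Theta$. We take $T\ge8$ and put $\Lambda=\ln T$. The notation $\tilde O$ hides powers of $\Lambda$.

\section{Related Literature}\label{sec:lit}

Our work connects nonstationary optimization with optimization under hidden convexity.

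Path variation was introduced by \citet{Zinkevich2003}, and $\sqrt{TV_T}$ is the optimal rate for convex losses with gradient feedback \citep{Zhang2018}. Nonstationary problems with one-point feedback are studied by \citet{Besbes2015}, \citet{Zhao2021}, \citet{Wang2025} and \citet{Liu2025}. The last of these obtains $T^{2/3}V_T^{1/3}$ for general convex losses, with an algorithm that is not polynomial-time. The bias--variance description of one-point estimators is due to \citet{Hu2016}, who prove stationary lower bounds for it. All of these papers assume convexity or concavity in the decision variable.

For a fixed objective, hidden convexity is exploited in pricing by \citet{Miao2024} and in stochastic optimization by \citet{Fatkhullin2024}. \citet{Tyurin2026} report nearly convex rates for a fixed objective under a nearly affine change of variables. The closest results for changing objectives are those of \citet{Ghai2022} and \citet{Barakat2026}. They impose a differential identity on the change of variables, under which gradient descent imitates mirror descent. The latter paper obtains static regret $\sqrt T$ with gradients and $T^{3/4}$ with one-point feedback, and shows that gradient descent can fail without the identity. In our terms, the identity makes the field \eqref{eq:hidden} below an exact gradient. We replace it by an inequality that survives small smooth perturbations. Their potential need not be convex in the decision variable, so neither condition contains the other.

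On the technical side, regret against a vector field is a form of $\Phi$-regret. \citet{Gordon2008} treat linear deviations by learning a matrix, an idea related to our outer layer. \citet{Ahunbay2024} and \citet{Cai2025} show that gradient descent has low regret against gradient fields and proximal maps. Our weights are the classical Gr\"unwald--Letnikov coefficients. We analyze them through the sector condition and the contraction property of Dirichlet forms \citep{Ma1992}, in the spirit of passivity arguments in control \citep{Zames1968}. The lower bound uses the hidden chains of \citet{Nemirovski1983} and the randomly delayed disclosure of \citet{Arjevani2023}, applied to a new, nonorthogonal chain.

\section{Problem Formulation}\label{sec:problem}

Prices lie in a convex body $\mathcal K\subset\mathbb R^d$. A convex body $\Theta\subset\mathcal K$, scaled to have diameter at most $1$, contains the benchmark prices. In period $t$ the seller chooses a base price $x_t\in\Theta$ and a perturbation size $\delta_t\in(0,1]$. The market selects a differentiable expected revenue function $r_t$ and a benchmark $x_t^*\in\Theta$. The seller then posts $\tilde x_t=x_t+\delta_t\tilde U_t$, with $\tilde U_t$ random, and obtains a gradient estimate $G_t$. Performance is measured by
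\[
\Reg=\ex\sum_{t=1}^T\bigl(r_t(x_t^*)-r_t(\tilde x_t)\bigr),
\]
and the market must satisfy $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le V_T$, where $1\le V_T\le T$. As is usual in online convex optimization, the market may respond to the history and to $(x_t,\delta_t)$. It does not see $\tilde U_t$ in advance. A revenue sequence fixed beforehand is a special case.

Concavity gives $r_t(x_t^*)-r_t(x)\le-\nabla r_t(x)^\ts(x-x_t^*)$. We replace $x-x_t^*$ by an unknown vector field. Fix constants $\vartheta\in[0,\pi/2)$, $\kappa\ge1$ and $\mu\in[1/\kappa,\kappa]$.

\begin{definition}\label{def}
A sequence of fields $v_k:\Theta\to\mathbb R^d$ has \emph{twist} $\vartheta$ and \emph{variation} $V$ if the following hold.
\begin{enumerate}
\item[(i)] Each $v_k$ is $\kappa$-Lipschitz, and $-v_k(x)$ lies in the tangent cone of $\Theta$ at $x$.
\item[(ii)] $v_k=\nabla\Psi_k+\omega_k$, where $\Psi_k$ is $\mu$-strongly convex, $\omega_k$ is $(\mu\sin\vartheta)$-Lipschitz, and $\|\nabla\Psi_k\|_\infty,\|\omega_k\|_\infty\le\kappa$.
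\item[(iii)] There are $\Delta_k\ge0$ with $\sum_k\Delta_k\le V$ such that $\|\nabla\Psi_k-\nabla\Psi_{k-1}\|_\infty$ and $\|\omega_k-\omega_{k-1}\|_\infty$ are at most $\kappa\Delta_k$.
\end{enumerate}
The sequence is \emph{smooth} if, in addition, each $v_k'$ is $\kappa$-Lipschitz and $\|v_k'-v_{k-1}'\|_\infty\le\kappa\Delta_k$.
\end{definition}

All of these properties pass to subsequences.

\begin{assumption}[Restoring Field]\label{asp:field}
Together with $r_t$, the market selects a field $v_t$ such that
\begin{equation}\label{eq:field}
r_t(x_t^*)-r_t(x)\le-\nabla r_t(x)^\ts v_t(x)\qquad\text{for all }x\in\Theta.
\end{equation}
The sequence $(v_t)$ satisfies (i)--(iii) with $\Delta_t=\|x_t^*-x_{t-1}^*\|$.
\end{assumption}

The seller knows $T$, $V_T$ and the constants, but never observes $v_t$.

The main example is \emph{hidden concavity}. Let $r_t=R_t\circ\phi$, where $\phi$ is an unknown $C^2$ diffeomorphism of $\Theta$ onto a convex set and the $R_t$ are arbitrary concave functions. Put
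\begin{equation}\label{eq:hidden}
v_t(x)=\phi'(x)^{-1}\bigl(\phi(x)-\phi(x_t^*)\bigr).
\end{equation}
The curve $s\mapsto\phi^{-1}((1-s)\phi(x)+s\phi(x_t^*))$ stays in $\Theta$ and has initial velocity $-v_t(x)$, and $r_t$ is concave along it. This gives \eqref{eq:field} and the tangent cone condition. Suppose the fields \eqref{eq:hidden} are $\nu$-strongly monotone and $\ell$-Lipschitz. Take $\mu=\ell^2/\nu$ and $\Psi_t(x)=\mu\|x-x_t^*\|^2/2$. The squared Lipschitz constant of $\omega_t=v_t-\nabla\Psi_t$ is at most $\ell^2-2\mu\nu+\mu^2=\mu^2(1-\nu^2/\ell^2)$. So Assumption~\ref{asp:field} holds with $\cos\vartheta=\nu/\ell$ and a suitable $\kappa$. The sequence is smooth if $\phi$ is $C^3$.

The change of variables may also vary with time. Consider logit demand on a box, with fixed price sensitivities $b_i$ and no-purchase share $s_0$. Profit is concave in the market shares, and \eqref{eq:hidden} has coordinates
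\[
\frac{s_0(x_t^*)}{s_0(x)}\cdot\frac{e^{b_i(x_i-x_{t,i}^*)}-1}{b_i}.
\]
If $x_t^*$ is a maximizer, the left side of \eqref{eq:field} is nonnegative, so the first factor may be replaced by its upper bound $e^{\max_ib_i}$. The twist is then zero, however the intercepts, costs and market size change. For exponential demand $\exp(a_t-Bx)$ with cross-price effects, \eqref{eq:hidden} equals $B^{-1}(e^{B(x-x_t^*)}-\mathbf 1)$. This field does not involve $a_t$, and in general it is not a gradient.

We consider two kinds of feedback. With \emph{exact gradients}, $\tilde x_t=x_t$, $G_t=\nabla r_t(x_t)$ and $\|\nabla r_t\|_\infty\le L$, and the benchmarks need not be maximizers. With \emph{estimated gradients}, we adopt the conditions of \citet{Yang2026} other than concavity. Let $\mathcal F_t$ contain the history together with $x_t,\delta_t,r_t,x_t^*$ and $v_t$.

\begin{assumption}[Estimated Gradients]\label{asp:est}
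The gradient of $r_t$ is $L$-Lipschitz on $\mathcal K$, the point $x_t^*$ maximizes $r_t$ over $\mathcal K$, and $\mathcal K$ contains the $(1/\kappa)$-neighborhood of $\Theta$. Also $\tilde x_t\in\mathcal K$, $\ex[\tilde U_t|\mathcal F_t]=0$ and $\ex[\|\tilde U_t\|^2|\mathcal F_t]\le C_u$. For some $p\in(0,2]$ and $q>0$,
\[
\|\ex[G_t|\mathcal F_t]-\nabla r_t(x_t)\|\le C_1\delta_t^p,\qquad
\ex\bigl[\|G_t-\ex[G_t|\mathcal F_t]\|^2\,\big|\,\mathcal F_t\bigr]\le C_2\delta_t^{-q}.
\]
\end{assumption}

The spherical estimator of \citet{Flaxman2005} uses one revenue observation. If observed revenues have bounded second moments, it has $q=2$ and $C_2=O(d^2)$. It has $p=1$ in general and $p=2$ when the Hessians of the $r_t$ are uniformly Lipschitz. We abbreviate $\bar C=1+C_1^2+C_2+C_u$.

\section{Bounded Twist: Ascent with Power-Law Forgetting}\label{sec:free}

We first bound the regret against vector fields for an arbitrary sequence of vectors. We then convert this into a bound on lost revenue.

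\subsection{Adversarial Setting}

For $\gamma\in(0,1)$, define weights by $(1-\zeta)^{1-\gamma}=1-\sum_{n\ge1}w_n\zeta^n$. Explicitly,
\[
w_1=1-\gamma,\qquad w_{n+1}=\frac{n-1+\gamma}{n+1}\,w_n .
\]
The weights are positive, sum to one, and decay like $n^{\gamma-2}$.

\begin{algorithm}[ht]
\caption{Ascent with Power-Law Forgetting}\label{alg:one}
\KwIn{memory exponent $\gamma$; step size $\eta$; initial point $y_0\in\Theta$}
Put $y_k=y_0$ for all $k<0$\;
\For{$k=1,2,\dots$}{
Play $y_{k-1}$ and receive a vector $G_k$\;
Set $\bar y_k=\sum_{n\ge1}w_ny_{k-n}$ and $y_k=\Pi_\Theta(\bar y_k+\eta G_k)$\;}
\end{algorithm}

The following picture explains the choice of $\gamma$. If the gradients turn slowly in a circle, ordinary gradient ascent trails them by a quarter turn. Any further rotation by the hidden field makes the motion harmful. Algorithm~\ref{alg:one} trails by only $(1-\gamma)\pi/2$, which leaves room for a twist of $\gamma\pi/2$. The next result confirms this for nonlinear, time-varying fields.

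\begin{proposition}\label{pps:one}
Let $\Theta$ be a compact convex set of diameter at most $2$, and let $2\vartheta/\pi<\gamma\le1/2+\vartheta/\pi$. For all vectors $G_1,\dots,G_N$ and all fields $v_1,\dots,v_N$ with twist $\vartheta$ and variation $V\ge1$, Algorithm~\ref{alg:one} satisfies
\[
-\sum_{k=1}^NG_k^\ts v_k(y_{k-1})\le\frac{C}{(\gamma-2\vartheta/\pi)^2}\Bigl(\frac{V^{1-\gamma}N^\gamma}{\eta}+\eta\sum_{k=1}^N\|G_k\|^2\Bigr),
\]
where $C$ depends only on $\vartheta$ and $\kappa$.
\end{proposition}

The inequality is deterministic, so the fields may be chosen in hindsight. When Algorithm~\ref{alg:one} is used on its own, we set
\begin{equation}\label{eq:gamma}
\gamma=\frac{2\vartheta}\pi+\frac1\Lambda\Bigl(1-\frac{2\vartheta}\pi\Bigr).
\end{equation}
One consequence is of interest outside pricing. Ordinary regret compares the learner with constant maps, and the corollary extends the comparison to all contractions.

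\begin{corollary}\label{crl:contr}
Let $\theta=\sin\vartheta$ and $\|G_k\|\le1$. With \eqref{eq:gamma} and $\eta=T^{\vartheta/\pi-1/2}$, Algorithm~\ref{alg:one} satisfies
\[
\sup_\Phi\sum_{k=1}^TG_k^\ts\bigl(\Phi(y_{k-1})-y_{k-1}\bigr)\le C_\theta\Lambda^2\,T^{1/2+(\arcsin\theta)/\pi},
\]
where $\Phi$ ranges over all $\theta$-Lipschitz maps of $\Theta$ into itself. No algorithm has a dimension-free bound with a smaller exponent.
\end{corollary}

\subsection{Nonstationary Stochastic Setting}

To use an update rule with estimated gradients, divide the horizon into batches of $\tau$ periods. Throughout batch $k$, keep the base price at $y_{k-1}$ and the perturbation size at $\delta$. At the end of the batch, pass $\bar G_k=\tau^{-1}\sum_{t\text{ in batch }k}G_t$ to the rule.

\begin{proposition}\label{pps:transfer}
Suppose Assumption~\ref{asp:field} holds. Let $\psi\in[0,\pi/2)$, $\sigma=2\psi/\pi$ and $K_1,K_2\ge1$. Suppose an update rule with step size $\eta>0$ guarantees
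\begin{equation}\label{eq:rule}
-\sum_{k=1}^NG_k^\ts v_{t_k}(y_{k-1})\le\frac{K_1}\eta V_T^{1-\sigma}N^\sigma+K_2\eta\sum_{k=1}^N\|G_k\|^2
\end{equation}
for all input vectors and all $t_1<\dots<t_N\le T$.
\begin{enumerate}
\item[(a)] With exact gradients, $\tau=1$ and $\eta=L^{-1}\sqrt{K_1/K_2}\,(V_T/T)^{(1-\sigma)/2}$,
\[\Reg\le2L\sqrt{K_1K_2}\;T^{1/2+\psi/\pi}V_T^{1/2-\psi/\pi}.\]
\item[(b)] Under Assumption~\ref{asp:est}, put $\epsilon=(V_T/T)^{\beta(\psi)}$, $\delta=\epsilon^{1/p}$, $\tau=\lceil\epsilon^{-1-q/p}\rceil$ and $\eta=1/(24\kappa LK_2)$. Then $\Reg\le C(K_1K_2+\bar C)\,T\epsilon$, where $C$ depends only on $\kappa$ and $L$.
\end{enumerate}
\end{proposition}

Combining the two propositions gives our first main result.

\begin{theorem}\label{thm:free}
Suppose Assumption~\ref{asp:field} holds. Run Algorithm~\ref{alg:one} with \eqref{eq:gamma} and the tuning of Proposition~\ref{pps:transfer} for $\psi=\vartheta$. There is a constant $C$, depending only on $\vartheta,\kappa,L$, such that
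\begin{enumerate}
\item[(a)] with exact gradients, $\Reg\le C\Lambda^2\,T^{1/2+\vartheta/\pi}V_T^{1/2-\vartheta/\pi}$;
\item[(b)] under Assumption~\ref{asp:est}, $\Reg\le C(\Lambda^4+\bar C)\,T^{1-\beta(\vartheta)}V_T^{\beta(\vartheta)}$.
\end{enumerate}
\end{theorem}

Drift and twist thus call for different adjustments. Drift determines how much data to collect before each price revision. Twist determines how long old prices should keep their influence. For $p=q=2$, the exponent in (b) is better than that of \citet{Yang2026} whenever $\vartheta<\pi/4$, although their bound assumes concavity.

\section{Smooth Twist: Ascent over Ascent}\label{sec:poly}

Near a point $c$, a smooth field is almost affine. A seller who knew its Jacobian could cancel the rotation by preconditioning. We therefore let an outer copy of Algorithm~\ref{alg:one} choose both a center $c$ and a preconditioner $P$ from
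\[
\mathcal P=\{P\in\mathbb R^{d\times d}:\|P\|\le\kappa,\ P+P^\ts\succeq2\nu I\},\qquad\nu=(1-\sin\vartheta)/\kappa.
\]
This set contains every $v_k'(x)$, because $v_k$ is $\kappa$-Lipschitz and $\mu(1-\sin\vartheta)$-strongly monotone. An inner learner works near $c$ until it has moved by a prescribed amount, and then reports to the outer learner.

The inner learner earns a fixed credit in each completed phase. The outer regret is sublinear in the number of phases, so the credits eventually pay for it. The parameters are
\[
\lambda=\frac\nu{2\sqrt d},\quad \vartheta_1=\arcsin\frac{1+\sin\vartheta}2,\quad\gamma_1=\frac12+\frac{\vartheta_1}\pi,\quad\rho=\frac{c_0}\Lambda,\quad\eta_1=\frac{c_1\rho^2}d,
\]
where $c_0,c_1\in(0,1)$ are small constants that depend only on $\vartheta$ and $\kappa$.

\begin{algorithm}[ht]
\caption{Two-Layer Ascent with a Learned Preconditioner}\label{alg:two}
\KwIn{step size $\eta$}
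Start Algorithm~\ref{alg:one} with parameters $(\gamma_1,\eta_1)$ on $\Theta\times\lambda\mathcal P$, using the Frobenius norm on matrices\;
Let $(w_n)$ be the weights for the memory exponent $1/\Lambda$\;
\For{each phase}{
Read the outer learner's point $(c,\lambda P)$, and put $z_i=0$ for $i\le0$\;
\For{$i=1,2,\dots$}{
Play $c+z_{i-1}$, receive $G_i$, and let $\hat G_i$ be its projection onto the ball of radius $\rho/\eta$\;
Set $\bar z_i=\sum_{n\ge1}w_nz_{i-n}$\;
Find $z_i\in\Theta-c$ such that $\eta\hat G_i-P(z_i-\bar z_i)$ lies in the normal cone of $\Theta$ at $c+z_i$\;
End the phase if $\sum_{l\le i}(z_l-\bar z_l)^\ts z_l\ge\rho^2$\;}
Compute $b=\sum_iP(z_i-\bar z_i)$ and $Y=\sum_iP(z_i-\bar z_i)z_i^\ts$\;
Pass the vector $(b,-Y/(\mu\lambda))$ to the outer learner\;}
\end{algorithm}

The condition defining $z_i$ is a strongly monotone affine variational inequality. It has a unique solution, to which projected iteration converges geometrically. Projection onto $\mathcal P$ is a semidefinite program. We treat both subproblems as solved exactly.

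\begin{proposition}\label{pps:two}
Let $a=1/(1-\gamma_1)$, and let $y_{k-1}$ denote the $k$-th point played by Algorithm~\ref{alg:two}. For all $N\le T$, all vectors $G_k$, and all smooth field sequences with twist $\vartheta$ and variation $V\ge1$,
\[
-\sum_{k=1}^NG_k^\ts v_k(y_{k-1})\le C(d\Lambda^4)^a\,\frac V\eta+C\Lambda\eta\sum_{k=1}^N\|G_k\|^2,
\]
where $C$ depends only on $\vartheta$ and $\kappa$.
\end{proposition}

This is \eqref{eq:rule} with $\psi=0$, so Proposition~\ref{pps:transfer} immediately yields the second main result.

\begin{theorem}\label{thm:poly}
Suppose Assumption~\ref{asp:field} holds with a smooth field sequence. Run Algorithm~\ref{alg:two} with the tuning of Proposition~\ref{pps:transfer} for $\psi=0$. With $a$ depending only on $\vartheta$, and $C$ only on $\vartheta,\kappa,L$,
\begin{enumerate}
\item[(a)] with exact gradients, $\Reg\le C\Lambda^{1/2}(d\Lambda^4)^{a/2}\sqrt{TV_T}$;
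\item[(b)] under Assumption~\ref{asp:est}, $\Reg\le C\bigl(\Lambda(d\Lambda^4)^a+\bar C\bigr)\,T^{\frac{p+q}{2p+q}}V_T^{\frac p{2p+q}}$.
\end{enumerate}
\end{theorem}

Part (a) has the optimal dependence on $T$ and $V_T$, up to logarithms. Part (b), with spherical smoothing and $p=q=2$, gives regret $\tilde O(\mathrm{poly}(d)\,T^{2/3}V_T^{1/3})$ from one revenue observation per period. The seller never estimates the demand function.

\section{Lower Bounds}\label{sec:lower}

Call a policy \emph{gradient-based} if it chooses $(x_t,\delta_t)$ as a possibly randomized function of $G_1,\dots,G_{t-1}$. This class includes our methods and the three algorithms of \citet{Yang2026}. As in \citet{Hu2016}, an environment specifies both the revenues and an estimator that satisfies the stated conditions.

\begin{theorem}\label{thm:lower}
Let $0\le\psi<\vartheta<\pi/2$ or $\psi=\vartheta=0$, and fix $p\in(0,2]$ and $q>0$. There are positive constants $\mu,\kappa,L,c,C$, depending only on $\psi,\vartheta,p,q$, with the following property. Let $1\le V_T\le T$ and $d\ge CT^3$, and let $\Theta$ and $\mathcal K$ be concentric balls of radii $1/2$ and $1$. For each kind of feedback and every gradient-based policy, some environment satisfies Assumption~\ref{asp:field} with smooth fields and forces
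\begin{enumerate}
\item[(a)] $\Reg\ge c\,T^{1/2+\psi/\pi}V_T^{1/2-\psi/\pi}$ with exact gradients;
\item[(b)] $\Reg\ge c\,T^{1-\beta(\psi)}V_T^{\beta(\psi)}$ under Assumption~\ref{asp:est} with $C_1=C_2=C_u=1$.
\end{enumerate}
The revenues are concave after a $C^\infty$ change of variables, which changes only when the benchmark moves. For deterministic policies in (a), the revenue sequence can be fixed in advance. For $\psi=\vartheta=0$, part (b) also holds with $d=1$ and a concave revenue sequence fixed in advance.
\end{theorem}

Since $\psi$ may be taken arbitrarily close to $\vartheta$, both exponents in Theorem~\ref{thm:free} are exact. The hard fields are smooth, so for $\vartheta>0$ some positive power of $d$ is unavoidable in Theorem~\ref{thm:poly}. Letting $\vartheta$ approach $\pi/2$ shows that no single exponent below one gives a dimension-free guarantee for all hidden concave revenues.

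The proof reverses the operator used by the algorithm. It discloses a chain of gradients whose inner products decay like a power law. The hidden rotation is chosen so that moving along earlier gradients is of no help against the next one.

\section{Conclusion}\label{sec:conc}

Learning and earning in a changing market does not require concavity in price. If the hidden restoring field has twist below $\pi/2$, power-law forgetting attains the best dimension-free regret exponent. If the field is also smooth, a learned preconditioner recovers the concave rates at a cost polynomial in the dimension.

Three questions remain open. Our tuning uses $V_T$, and we do not know whether the same rates are attainable without it. For positive twist, our lower bounds for randomized policies or noisy estimates use a market that responds to the base price, and a market fixed in advance may be easier. Finally, the lower bounds concern gradient-based policies. Policies that use revenue observations in other ways can do better, as they do for concave revenue.

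\newpage\appendix
\begin{center}\large E-Companion for ``Learning and Earning without Concavity in Price''\end{center}

\section{Technical Supplements for Section~\ref{sec:free}}

For $s\in[0,1]$, the coefficient of $\zeta^{m-1}$ in $(1-\zeta)^{-1-s}$ is
\begin{equation}\label{ec:coef}
\prod_{j=1}^{m-1}(1+s/j)\le e\,m^s .
\end{equation}
The tails $W_n=\sum_{l>n}w_l$ have generating function $(1-\zeta)^{-\gamma}$. Hence
\begin{equation}\label{ec:S}
S_m:=\sum_{n=0}^{m-1}W_n=\sum_{n\ge1}w_n\min\{n,m\}\le e\,m^\gamma .
\end{equation}
Give each pair of integers $j<k$ the weight $w_{k-j}$. The pairs with exactly one index in a given interval of $m$ integers have total weight $2S_m$. We call them the \emph{boundary pairs} of the interval.

For finitely supported vector sequences $f,g$ indexed by $\mathbb Z$, define
\[
(\partial f)_k=f_k-\sum_{n\ge1}w_nf_{k-n},\qquad\langle f,g\rangle=\sum_kf_k^\ts g_k,\qquad\cE(f)=\frac12\sum_{j<k}w_{k-j}\|f_k-f_j\|^2 .
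\]
Note that $\cE^{1/2}$ is a norm.

\begin{lemma}\label{lem:sector}
We have $\langle\partial f,f\rangle=\cE(f)$ and $|\langle\partial f,g\rangle|\le\sqrt{\cE(f)\cE(g)}\big/\sin(\gamma\pi/2)$.
\end{lemma}

\begin{proof}
The identity follows by expanding the squares and using $\sum_nw_n=1$. Put $\hat f(s)=\sum_kf_ke^{iks}$ and $m(s)=(1-e^{is})^{1-\gamma}$, so that $\widehat{\partial f}=m\hat f$. Since $1-e^{is}$ has nonnegative real part, $|\arg m|\le(1-\gamma)\pi/2$. Thus $\operatorname{Re}m\ge\sin(\gamma\pi/2)|m|$. Parseval's identity gives
\[
\cE(f)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}m\,\|\hat f\|^2ds,\qquad
|\langle\partial f,g\rangle|\le\frac1{2\pi}\int_0^{2\pi}|m|\,\|\hat f\|\,\|\hat g\|\,ds .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pps:one}]
The vector $\bar y_k+\eta G_k-y_k$ is normal to $\Theta$ at $y_k$, and $-v_k(y_k)$ is tangent there. Since $v_k$ is $\kappa$-Lipschitz,
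\begin{equation}\label{ec:step}
-\eta G_k^\ts v_k(y_{k-1})\le-(y_k-\bar y_k)^\ts v_k(y_k)+\eta\kappa\|G_k\|\,\|y_k-y_{k-1}\| .
\end{equation}
Let $f_k=y_k-y_0$ and $g_k=\omega_k(y_k)$ for $1\le k\le N$, and let both sequences vanish elsewhere. Then $(\partial f)_k=y_k-\bar y_k$ for $1\le k\le N$. Write $\cE=\cE(f)$. We bound the drift, and then the contributions of $\nabla\Psi_k$ and $\omega_k$ to \eqref{ec:step}.

\emph{Drift.} For $1\le j<k\le N$, put $\Delta_{jk}=\min\{2,\Delta_{j+1}+\dots+\Delta_k\}$. Both $\|\nabla\Psi_k-\nabla\Psi_j\|_\infty$ and $\|\omega_k-\omega_j\|_\infty$ are at most $\kappa\Delta_{jk}$. Let
\[
U=S_N+\sum_{1\le j<k\le N}w_{k-j}\Delta_{jk}\le S_N+\sum_{n\ge1}w_n\min\{nV,2N\}.
\]
If $V\le2N$, the last sum is at most $VS_{\lceil2N/V\rceil}\le4eV^{1-\gamma}N^\gamma$ by \eqref{ec:S}. Otherwise it is at most $2N\le2V^{1-\gamma}N^\gamma$. In both cases
\begin{equation}\label{ec:U}
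U\le14\,V^{1-\gamma}N^\gamma .
\end{equation}

\emph{Gradient part.} Normalize $\Psi_k(y_0)=0$. Then $|\Psi_k|\le2\kappa$ and $|\Psi_k-\Psi_j|\le2\kappa\Delta_{jk}$. Strong convexity gives
\[
(y_k-y_j)^\ts\nabla\Psi_k(y_k)\ge\Psi_k(y_k)-\Psi_k(y_j)+\frac\mu2\|y_k-y_j\|^2 .
\]
Multiply by $w_{k-j}$ and sum over $1\le k\le N$ and all integers $j<k$. For $j\le0$ we have $\Psi_k(y_j)=0$. For $j\ge1$ we replace $\Psi_k(y_j)$ by $\Psi_j(y_j)$, at a cost of $2\kappa\Delta_{jk}$. The potential terms then sum to $\sum_{j=1}^NW_{N-j}\Psi_j(y_j)\ge-2\kappa S_N$. The quadratic terms sum to at least $\mu(\cE-4S_N)$, because boundary pairs contribute at most $4S_N$ to $\cE$. As $\mu\le\kappa$,
\begin{equation}\label{ec:grad}
\sum_{k=1}^N(y_k-\bar y_k)^\ts\nabla\Psi_k(y_k)\ge\mu\cE-6\kappa U .
\end{equation}

\emph{Rotating part.} For $1\le j<k\le N$ we have $\|g_k-g_j\|\le\mu\sin\vartheta\,\|f_k-f_j\|+\kappa\Delta_{jk}$. On boundary pairs, $\|g_k-g_j\|\le\kappa$. Minkowski's inequality and $\Delta_{jk}^2\le2\Delta_{jk}$ give
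\[
\sqrt{\cE(g)}\le\mu\sin\vartheta\sqrt\cE+\kappa\sqrt U .
\]
Put $c=\sin(\gamma\pi/2)$ and $s=1-(\sin\vartheta)/c>0$. By Lemma~\ref{lem:sector} and Young's inequality,
\begin{equation}\label{ec:rot}
\sum_{k=1}^N(y_k-\bar y_k)^\ts\omega_k(y_k)=\langle\partial f,g\rangle\ge-\mu(1-s)\cE-\frac\kappa c\sqrt{\cE U}\ge-\mu\Bigl(1-\frac s2\Bigr)\cE-\frac{\kappa^2U}{2\mu sc^2}.
\end{equation}

\emph{Conclusion.} Since $\cE\ge\frac{1-\gamma}2\sum_{k=1}^N\|y_k-y_{k-1}\|^2$, the last terms of \eqref{ec:step} sum to at most
\[
\frac{\mu s}2\cE+\frac{\kappa^2\eta^2}{\mu s(1-\gamma)}\sum_k\|G_k\|^2 .
\]
Sum \eqref{ec:step} and insert \eqref{ec:grad} and \eqref{ec:rot}. The terms in $\cE$ cancel, leaving
\[
-\eta\sum_kG_k^\ts v_k(y_{k-1})\le\Bigl(6\kappa+\frac{\kappa^2}{2\mu sc^2}\Bigr)U+\frac{\kappa^2\eta^2}{\mu s(1-\gamma)}\sum_k\|G_k\|^2 .
\]
Both $s$ and $sc^2$ are at least $(c-\sin\vartheta)^2$. The upper limit on $\gamma$ gives $1-\gamma\ge1/2-\vartheta/\pi$ and $c-\sin\vartheta\ge(\gamma\pi/2-\vartheta)\cos(\pi/4+\vartheta/2)$. The claim now follows from \eqref{ec:U}.
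\end{proof}

\begin{proof}[Proof of Proposition~\ref{pps:transfer}]
Part (a) follows from \eqref{eq:field} and \eqref{eq:rule} with $N=T$ and $\|G_k\|\le L$.

For (b), put $\ell_t=r_t(x_t^*)-r_t(x_t)\in[0,L/2]$, $R=\ex\sum_t\ell_t$ and $L'=2\kappa L$. Since $\nabla r_t(x_t^*)=0$, we have $\|\nabla r_t(x_t)\|\le L$, and hence $x_t+\nabla r_t(x_t)/(\kappa L)\in\mathcal K$. By smoothness, revenue at this point exceeds $r_t(x_t)$ by at least $\|\nabla r_t(x_t)\|^2/L'$. Therefore
\begin{equation}\label{ec:self}
\|\nabla r_t(x_t)\|^2\le L'\ell_t .
\end{equation}
There are $N=\lceil T/\tau\rceil$ batches. Let $t_k$ be the first period of batch $k$, and let $V_k$ be the path variation within the batch. For $t$ in that batch, $\|v_t-v_{t_k}\|_\infty\le2\kappa\min\{2,V_k\}$. By \eqref{eq:field}, \eqref{ec:self} and Young's inequality,
\[
\ell_t\le-\nabla r_t(x_t)^\ts v_{t_k}(y_{k-1})+\ell_t/4+8\kappa^2L'V_k .
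\]
The vector $v_{t_k}(y_{k-1})$ is $\mathcal F_t$-measurable and has norm at most $2\kappa$. Summing and using the bias bound,
\[
\frac34R\le\tau\,\ex\Bigl[-\sum_k\bar G_k^\ts v_{t_k}(y_{k-1})\Bigr]+2\kappa C_1\delta^pT+8\kappa^2L'\tau V_T .
\]
Split each $G_t$ into the gradient, the bias and a martingale difference. With \eqref{ec:self} this gives
\[
\tau\,\ex\sum_k\|\bar G_k\|^2\le3L'R+3C_1^2\delta^{2p}T+3C_2\delta^{-q}T/\tau .
\]
Apply \eqref{eq:rule} with $\eta=1/(12L'K_2)$ to obtain
\[
\frac R2\le12L'K_1K_2\,\tau V_T^{1-\sigma}N^\sigma+\frac{C_1^2\delta^{2p}+C_2\delta^{-q}/\tau}{4L'}\,T+2\kappa C_1\delta^pT+8\kappa^2L'\tau V_T .
\]
By \eqref{eq:beta}, $\tau V_T/T\le2\epsilon^{1/(1-\sigma)}\le2\epsilon$. In particular $\tau\le2T$, so $N\le3T/\tau$ and $\tau V_T^{1-\sigma}N^\sigma\le3T(\tau V_T/T)^{1-\sigma}\le6T\epsilon$. Also $\delta^p=\epsilon$ and $\delta^{-q}/\tau\le\epsilon$. This bounds $R$ as claimed. Posting $\tilde x_t$ instead of $x_t$ costs at most $LC_u\delta^2/2\le LC_u\epsilon/2$ per period in expectation.
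\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free} and of the upper bound in Corollary~\ref{crl:contr}]
The choice \eqref{eq:gamma} is allowed in Proposition~\ref{pps:one} because $\Lambda\ge2$. For $N\le T$ and $V\ge1$ it gives $(N/V)^\gamma\le e(N/V)^{2\vartheta/\pi}$. So \eqref{eq:rule} holds with $\psi=\vartheta$ and $K_1=K_2=C\Lambda^2$, and Proposition~\ref{pps:transfer} proves the theorem.

For the corollary, use the constant sequence $v(x)=x-\Phi(x)$ with $\Psi(x)=\|x-y_0\|^2/2$ and $\omega(x)=y_0-\Phi(x)$. It satisfies Definition~\ref{def} with $\mu=1$, $\kappa=2$ and $V=1$.
\end{proof}

\section{Technical Supplements for Section~\ref{sec:poly}}

\begin{proof}[Proof of Proposition~\ref{pps:two}]
Constants $C$ depend only on $\vartheta$ and $\kappa$, and do not depend on $c_0$ or $c_1$ before these are chosen. The symbols $\partial$, $\cE$ and $S_m$ refer to the inner exponent $1/\Lambda\le1/2$. For this exponent, $S_m\le e^2$ for $m\le T$, and Lemma~\ref{lem:sector} gives
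\begin{equation}\label{ec:inner}
|\langle\partial f,g\rangle|\le\Lambda\sqrt{\cE(f)\cE(g)} .
\end{equation}

\emph{Step 1: size of a phase.} Fix a phase, complete or not, and number its steps $1,\dots,m$. Extend $z_1,\dots,z_m$ by zero to a sequence $z$, and write $\cE=\cE(z)$. Testing the normal cone condition against $c+\bar z_i\in\Theta$ gives $\nu\|z_i-\bar z_i\|^2\le\eta\hat G_i^\ts(z_i-\bar z_i)$. Hence $\|z_i-\bar z_i\|\le\rho/\nu$.

By Lemma~\ref{lem:sector}, the stopping statistic at step $i$ is the value of $\cE$ on $z_1,\dots,z_i$ extended by zero. The pairs $(i,k)$ with $k>i$ show that this value is at least $\|z_i\|^2/2$. Thus $\|z_i\|\le\sqrt2\rho$ for $i<m$, and $\|z_m\|\le(\sqrt2+1/\nu)\rho$. The last step increases the statistic by at most $C\rho^2$. So
\begin{equation}\label{ec:size}
\max_i\|z_i\|\le C\rho,\qquad\cE\le C\rho^2,\qquad\cE\ge\rho^2\text{ if the phase is complete}.
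\end{equation}
Apply \eqref{ec:inner} to $f=Pz$, first with $g$ equal to a fixed unit vector on $\{1,\dots,m\}$, and then with $g=Zz$ for a matrix $Z$. This gives
\begin{equation}\label{ec:bY}
\|b\|\le C\Lambda\rho\le C,\qquad|\operatorname{tr}(Y^\ts Z)|\le C\Lambda\rho^2\|Z\|\le C\|Z\| .
\end{equation}
In particular $\|Y\|_F\le C$.

\emph{Step 2: loss in a phase.} Let $v=v_1$ be the first field of the phase and put $M=v'(c)$. Let $V'=\sum_{l=2}^m\Delta_l$ be the variation within the phase. For $1\le i\le m$ write
\[
v_i(c+z_i)=v(c)+Pz_i+(M-P)z_i+g_i+\sum_{l=2}^mg_i^{(l)} .
\]
Here $g_i=v(c+z_i)-v(c)-Mz_i$, and $g_i^{(l)}=(v_l-v_{l-1})(c+z_i)$ for $l\le i\le m$. These sequences vanish at all other indices.

By smoothness and \eqref{ec:size}, $g_i$ is a $C\rho$-Lipschitz function of $z_i$ that vanishes at zero. So $\cE(g)\le C\rho^2\cE$. The map $v_l-v_{l-1}$ is $\kappa\Delta_l$-Lipschitz and is bounded by $2\kappa\Delta_l$. Separating the boundary pairs of $\{l,\dots,m\}$ gives $\cE(g^{(l)})\le\kappa^2\Delta_l^2(\cE+4S_m)\le C\Delta_l^2$. By \eqref{ec:inner} and \eqref{ec:size},
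\[
\Bigl|\Bigl\langle\partial(Pz),\,g+\sum_lg^{(l)}\Bigr\rangle\Bigr|\le C\Lambda\rho\,(\cE+V')\le\frac{\nu^2}4\cE+V',
\]
where we now fix $c_0$ small enough for the last inequality. Moreover $\langle\partial(Pz),Pz\rangle=\cE(Pz)\ge\nu^2\cE$. The normal and tangent cone conditions therefore yield
\begin{align*}
-\eta\sum_i\hat G_i^\ts v_i(c+z_i)&\le-\sum_i\bigl(P(z_i-\bar z_i)\bigr)^\ts v_i(c+z_i)\\
&\le-b^\ts v(c)+\operatorname{tr}\bigl(Y^\ts(P-M)\bigr)-\frac{3\nu^2}4\cE+V' .
\end{align*}
Since $\sum_{i=1}^m\|z_i-z_{i-1}\|^2\le4\cE$, replacing $z_i$ by $z_{i-1}$ on the left costs at most $\nu^2\cE/4+C\eta^2\sum_i\|G_i\|^2$. Since $\|G_i-\hat G_i\|\le\eta\|G_i\|^2/\rho$, replacing $\hat G_i$ by $G_i$ costs at most $C\Lambda\eta^2\sum_i\|G_i\|^2$. Hence
\begin{equation}\label{ec:phase}
-\eta\sum_iG_i^\ts v_i(c+z_{i-1})\le\underbrace{-b^\ts v(c)+\operatorname{tr}\bigl(Y^\ts(P-M)\bigr)}_{\text{outer loss}}-\frac{\nu^2}2\cE+V'+C\Lambda\eta^2\sum_i\|G_i\|^2 .
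\end{equation}

\emph{Step 3: the outer learner.} The set $\Theta\times\lambda\mathcal P$ has diameter at most $2$, because $\lambda\kappa\sqrt d=(1-\sin\vartheta)/2$. For each phase, define on this set the field
\[
\mathcal V(x,Q)=\bigl(v(x),\ \mu(Q-\lambda v'(x))\bigr),
\]
where $v=\nabla\Psi+\omega$ is the first field of the phase. Let $H=(b,-Y/(\mu\lambda))$ be the vector passed to the outer learner. The outer loss in \eqref{ec:phase} is exactly $-H^\ts\mathcal V(c,\lambda P)$, and $\|H\|^2\le Cd$ by \eqref{ec:bY}.

The field $\mathcal V$ is the sum of the gradient of the $\mu$-strongly convex function $\Psi(x)+\mu\|Q\|_F^2/2$ and the map $(\omega(x),-\mu\lambda v'(x))$. This map has Lipschitz constant at most
\[
\mu(\sin\vartheta+\lambda\kappa\sqrt d)=\mu\sin\vartheta_1 .
\]
The tangent cone condition holds because $v'(x)\in\mathcal P$. The other bounds in (i)--(iii) hold with a constant $C$ in place of $\kappa$, because $\lambda\|Z\|_F\le\|Z\|$ for every matrix $Z$. So the outer fields have twist $\vartheta_1$ and variation $V$.

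Suppose $J$ phases are completed. By Proposition~\ref{pps:one}, their outer losses sum to at most
\[
C\Bigl(\frac{V^{1-\gamma_1}J^{\gamma_1}}{\eta_1}+\eta_1dJ\Bigr).
\]
Fix $c_1$ so that the second term is at most $\nu^2\rho^2J/4$. By \eqref{ec:size}, the terms $-\nu^2\cE/2$ in \eqref{ec:phase} sum to at most $-\nu^2\rho^2J/2$. These two contributions total at most
\[
\frac{Cd}{\rho^2}V^{1-\gamma_1}J^{\gamma_1}-\frac{\nu^2\rho^2}4J\le C(d\Lambda^4)^aV .
\]
The inequality holds because the left side is positive only if $J\le V(Cd/\rho^4)^a$, and $1+a\gamma_1=a$. An incomplete last phase has outer loss at most $C$, by \eqref{ec:bY}. Summing \eqref{ec:phase} over all phases and dividing by $\eta$ proves the claim.
\end{proof}

\section{Technical Supplements for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Translate the balls to be centered at the origin, and put $\gamma=2\psi/\pi$. Divide the horizon into $\lfloor V_T\rfloor$ epochs of length $m=\lfloor T/\lfloor V_T\rfloor\rfloor$. The epochs cover at least $T/2$ periods, and $m\le2T/V_T$. Each epoch has a single benchmark $x^*$, so the variation budget is respected. The \emph{default} revenue is $-\|x-x^*\|^2/2$, reported with its exact gradient. It gives nonnegative regret, and we use it with the last benchmark in any leftover periods. In (b) we take $\tilde U_t=0$. We describe one epoch, and use independent randomness in different epochs.

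Fix a constant $\varrho_0\in(0,(1-\sin\vartheta)/8]$ and a smooth function $s:[0,\infty)\to[0,1]$, compactly supported in $(0,1/4)$, such that
\begin{equation}\label{ec:cut}
s=1\text{ on }[\varrho_0/2,\,(2\sec\psi+3)\varrho_0],\qquad\tan\psi\,|\varrho s'(\varrho)|\le\sin\vartheta-\sin\psi\ \text{ for all }\varrho.
\end{equation}
For small $\varrho_0$ such a function exists, since it may vary arbitrarily slowly in $\ln\varrho$. Both choices depend only on $\psi$ and $\vartheta$.

\emph{Step 1: the chain.} Let $N\le4m$ be a positive integer, to be chosen in Step~4. Let $W_n$ be the coefficients of $(1-\zeta)^{-\gamma}$. Let $A$ be the $N\times N$ upper triangular matrix with $A_{kj}=W_{j-k}$ for $j\ge k$. Since $\gamma<1$, the function $(1-\zeta)^{-\gamma}$ belongs to the Hardy space $H^1$, and for $\xi\in\mathbb C^N$,
\[
\xi^*A\xi=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\alpha})^{-\gamma}\Bigl|\sum_j\xi_je^{-ij\alpha}\Bigr|^2d\alpha .
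\]
For $\xi\ne0$ this number has positive real part and argument in $[-\psi,\psi]$. Hence $\Gamma=(A+A^\ts)/2$ is positive definite, and the skew-symmetric matrix
\[
K=\tfrac12\,\Gamma^{-1/2}(A-A^\ts)\Gamma^{-1/2}
\]
satisfies $\|K\|\le\tan\psi$. The columns $g_1,\dots,g_N$ of $\Gamma^{1/2}$ are unit vectors, and $g_k^\ts(I+K)g_j=A_{kj}$. Put
\[
h=\varrho_0\big/\sqrt{eN^{1-\gamma}},\qquad u=h\,\Gamma^{1/2}A^{-1}\mathbf 1 .
\]
Then
\begin{equation}\label{ec:chain}
g_k^\ts(I+K)g_j=0\ \text{ for }j<k,\qquad g_k^\ts(I+K)u=h\ \text{ for all }k .
\end{equation}
Also $\|u\|^2=h^2\,\mathbf 1^\ts A^{-1}\mathbf 1$. The matrix $A^{-1}$ is the triangular Toeplitz matrix of $(1-\zeta)^\gamma$, so the sum of its entries is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{\gamma-2}$. By \eqref{ec:coef}, $\|u\|\le\varrho_0$.

Let $o_1,\dots,o_N$ be the Gram--Schmidt basis of $g_1,\dots,g_N$, and adjoin one more orthonormal vector $o_{N+1}$. Embed their span by a uniformly random linear isometry into the first $d'=\lfloor d/2\rfloor$ coordinates of $\mathbb R^d$ in odd epochs, and into the last $d'$ coordinates in even epochs. Extend $K$ by zero on the orthogonal complement of $o_1,\dots,o_N$. The benchmark is
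\[
x^*=u+\varrho_0o_{N+1},\qquad\varrho_0\le\|x^*\|\le2\varrho_0\le1/4 .
\]

\emph{Step 2: the change of variables.} Write $y=x-x^*$, $\varrho=\|y\|$, $\hat y=y/\varrho$ and $\chi(\varrho)=\int_0^\varrho s(z)\,dz/z$. Define
\[
\phi(x)=x^*+e^{-\chi(\varrho)K}y .
\]
This smooth diffeomorphism rotates each sphere about $x^*$. It is the identity near $x^*$, and it is a single rotation outside the ball of radius $1/4$ about $x^*$. That ball lies in $\Theta$, so $\phi(\Theta)$ is a ball. Using $y^\ts Ky=0$, we find
\[
\phi'(x)=e^{-\chi K}(I-sK\hat y\hat y^\ts),\qquad\phi'(x)^{-1}=(I+sK\hat y\hat y^\ts)e^{\chi K}.
\]
The field \eqref{eq:hidden} is therefore
\[
v(x)=(I+s(\varrho)K)\,y .
\]
Take $\mu=\sec^2\psi$, $\Psi(x)=\mu\|y\|^2/2$ and $\omega=v-\nabla\Psi$. Then
\[
\omega'=-\tan^2\psi\,I+sK+\varrho s'(\varrho)K\hat y\hat y^\ts .
\]
Because $K$ is skew-symmetric, the first two terms together have norm at most $\sqrt{\tan^4\psi+\tan^2\psi}=\mu\sin\psi$. By \eqref{ec:cut}, $\|\omega'\|\le\mu\sin\vartheta$.

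The first two derivatives of $\phi$ and of $v$, and the matrix $\phi'(x)^{-1}$, are bounded in operator norm in terms of $\psi$ and $\vartheta$. Benchmarks of consecutive epochs are orthogonal, and hence at least $\varrho_0$ apart. For a large enough constant $\kappa$, the fields thus form a smooth sequence with twist $\vartheta$ and $\Delta_t=\|x_t^*-x_{t-1}^*\|$. So Assumption~\ref{asp:field} holds whenever each $r_t$ is a concave function of $\phi(x)$. This includes the default revenue, as $\|x-x^*\|=\|\phi(x)-x^*\|$.

\emph{Step 3: the market's response.} Suppose that $g_1,\dots,g_{k-1}$ have been disclosed in the epoch. Call period $t$ \emph{regular} if $k\le N$ and the projection of $x_t$ onto the span of $o_k,\dots,o_{N+1}$ has norm at most $(h/2)\cos\psi$. From the first irregular period onward, the epoch uses the default revenue.

In a regular period, the coordinate along $o_{N+1}$ shows that $\|x_t-x^*\|\ge\varrho_0/2$. Put
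\[
g=\begin{cases}-x_t/\|x_t\|&\text{if }\|x_t\|\ge(2\sec\psi+1)\varrho_0,\\ g_k&\text{otherwise.}\end{cases}
\]
We claim that $-g^\ts v(x_t)\ge h/2$. In the first case, skew symmetry and $\|I+sK\|\le\sec\psi$ give
\[
-g^\ts v(x_t)\ge\|x_t\|-\sec\psi\,\|x^*\|\ge\varrho_0\ge h .
\]
In the second case $s(\|x_t-x^*\|)=1$, so $-g^\ts v(x_t)=h-g_k^\ts(I+K)x_t$ by \eqref{ec:chain}. The component of $x_t$ in the span of $g_1,\dots,g_{k-1}$ contributes nothing, again by \eqref{ec:chain}. The component orthogonal to all the $o_j$ also contributes nothing. The remaining component contributes at most $h/2$, by regularity. This proves the claim.

Define $l(x)=g^\ts\phi'(x_t)^{-1}(\phi(x)-\phi(x_t))$. This function is affine in $\phi(x)$, and
\[
l(x_t)=0,\qquad\nabla l(x_t)=g,\qquad l(x^*)=-g^\ts v(x_t)\ge h/2 .
\]

For (a), take $r_t=l$. Its gradient is bounded by a constant $L$. The seller observes $G_t=g$ and loses at least $h/2$. We count $g_k$ as disclosed when the second case applies.

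For (b), put $\varpi=h^{2+2q/p}\le1$. There are two cases.
\begin{itemize}
\item If $\delta_t^p\ge h^2$, take $r_t(x)=-\delta_t^p\|x-x^*\|^2/2$ and $G_t=0$.
\item If $\delta_t^p<h^2$, take
\[
r_t(x)=-\tfrac12\bigl(\max\{h/2-l(x),0\}\bigr)^2-\tfrac12\delta_t^p\|x-x^*\|^2,\qquad G_t=\frac{h\,\xi_t}{2\varpi}\,g,
\]
where $\xi_t$ is an independent Bernoulli variable with mean $\varpi$. We count $g_k$ as disclosed only if $\xi_t=1$ and the second case in the definition of $g$ applies.
\end{itemize}
In both cases $r_t$ is concave in $\phi(x)$, has unique maximizer $x^*$, and has an $L$-Lipschitz gradient on $\mathcal K$ for a constant $L$. The bias is $\delta_t^p\|x_t-x^*\|\le\delta_t^p$. The variance is zero in the first case, and at most $h^2/\varpi=h^{-2q/p}\le\delta_t^{-q}$ in the second. So Assumption~\ref{asp:est} holds, provided $\kappa\ge2$. The seller loses at least $h^2\varrho_0^2/8$.

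\emph{Step 4: counting.} In (a) take $N=m$, so that $k\le N$ throughout the epoch. In (b) take $N=\lceil(4m)^{\beta(\psi)/(1-\gamma)}\rceil\le4m$. Since $h^2\le N^{-(1-\gamma)}$, equation \eqref{eq:beta} gives $N/\varpi\ge N^{(1-\gamma)/\beta(\psi)}\ge4m$. By Markov's inequality, the probability that at least $N$ of the $m$ Bernoulli variables equal one is at most $1/4$.

Consider an ideal epoch in which $G_t$ is generated by the formulas of Step~3 as long as $k\le N$, whether or not the projection condition holds. The ideal and actual epochs agree until the first irregular period. In the ideal epoch, the seller's observations depend on the embedding only through the disclosed vectors. Conditionally on the observations and the disclosed vectors, $o_k,\dots,o_{N+1}$ is therefore a uniformly random frame in a subspace of dimension at least $d'-N$. The expected squared norm of the projection of $x_t$ onto this frame is at most $(N+1)/(d'-N)$. By Markov's inequality and a union bound, the projection condition fails at some time with probability at most
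\[
\frac{4m(N+1)}{(d'-N)\,h^2\cos^2\psi}.
\]
As $N\le4m\le4T$ and $h^{-2}\le eN/\varrho_0^2$, this is at most $1/4$ when $d\ge CT^3$.

Each epoch is thus entirely regular with probability at least $1/2$, and the regret is nonnegative in every period. Since $m\le2T/V_T$, the expected regret in (a) is at least
\[
Th/8\ge c\,T(V_T/T)^{(1-\gamma)/2},
\]
and in (b) it is at least
\[
Th^2\varrho_0^2/32\ge c\,T(V_T/T)^{\beta(\psi)} .
\]
These are averages over the embeddings, so some fixed embeddings attain them. In (a), the interaction with a deterministic policy is then deterministic, and its revenue sequence can be fixed in advance.

\emph{Step 5: the concave case in one dimension.} Here we adapt the argument of \citet{Hu2016}. Put $\epsilon=(2m)^{-\beta(0)}$ and $\varpi=\epsilon^{2+q/p}=1/(2m)$. In each epoch draw an independent uniform sign $\varsigma$ and take $r_t(x)=-\epsilon(x-\varsigma/4)^2$. Report $G_t=-2\epsilon x_t$ if $\delta_t^p\ge\epsilon$. Otherwise report $G_t=-2\epsilon x_t+\epsilon\varsigma\xi_t/(2\varpi)$, with $\xi_t$ Bernoulli of mean $\varpi$.

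The first report has bias $\epsilon/2\le\delta_t^p$. The second is unbiased, with variance at most $\epsilon^{-q/p}\le\delta_t^{-q}$. With probability at least $1/2$, all the $\xi_t$ of an epoch vanish. On that event the epoch's prices are independent of $\varsigma$, and each loses at least $\epsilon/16$ on average. The expected regret is at least $T\epsilon/64$, and some fixed sequence of signs attains this.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{crl:contr}]
Use the construction for part (a) with $V_T=1$, and let $\Phi(x)=x-v(x)/\mu=x^*-\omega(x)/\mu$. This map is $\theta$-Lipschitz and fixes $x^*$. For $x\in\Theta$,
\[
\|\Phi(x)\|\le2\varrho_0+\theta(1/2+2\varrho_0)\le1/2,
\]
so $\Phi$ maps $\Theta$ into itself. All reported gradients have norm at most one. The quantity $G_t^\ts(\Phi(x_t)-x_t)$ is at least $h/(2\mu)$ before the first irregular period, and it equals $\|x_t-x^*\|^2/\mu\ge0$ under the default revenue. Its expected sum is therefore at least $c\,T^{1/2+\psi/\pi}$. Since $\psi$ can be arbitrarily close to $\arcsin\theta$, no smaller exponent is possible.
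\end{proof}

\end{document}
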